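# A sign-constrained self-adaptive trust region method for extended linear complementarity problems beyond row sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Li proved that the accumulation points of their self-adaptive trust region method for the extended linear complementarity problem are stationary. We show that the method may have no accumulation point, even on a solvable copositive problem. We keep its merit function and model, add adaptive sign constraints to the trust region, and truncate the radius. Under a sign condition (S), strictly weaker than copositivity and row sufficiency, the whole sequence converges to a solution from every starting point if the problem is feasible. Otherwise it yields an infeasibility certificate in the limit. Condition (S) is also necessary for this algorithm to solve all feasible instances under all positive scalings of the variable pairs. The local rate is linear, and an added projection test gives finite termination. Neither strict complementarity nor nonsingularity is assumed, and the solution set may be unbounded.

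*Keywords:* extended linear complementarity, self-adaptive trust region method, row sufficiency, global convergence, finite termination

*MSC 2020:* 65K05, 90C33

## 1. Introduction

Let $M,N\in\mathbb R^{m\times n}$, $A\in\mathbb R^{\ell\times m}$ and $\mathcal P=\{u: Au\ge h\}$. The extended linear complementarity problem (XLCP) of Mangasarian and Pang [14] asks for $x,y\in\mathbb R^n$ with

$$Mx-Ny\in\mathcal P,\quad x\ge0,\quad y\ge0,\quad \langle x,y\rangle=0. \tag{1}$$

It is *feasible* if the first three conditions can be satisfied. We write $\mathcal K=\{A^T\nu:\nu\ge0\}$ for the dual of the recession cone of $\mathcal P$. The classical problem LCP$(q,M)$ corresponds to $N=I$, $A=(I,-I)^T$, $h=(-q,q)$, and then $\mathcal K=\mathbb R^n$.

Let $\varphi(a,b)=a+b-\sqrt{a^2+b^2}$ be the Fischer–Burmeister function. Introduce a slack vector $z$ and put $w=(x,y,z)$, $B=(AM,-AN,-I)$, $\varphi_i(w)=\varphi(x_i,y_i)$ and $z_-=\max(-z,0)$. The solutions of (1) correspond to the zeros of

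$$\Phi(w)=\begin{pmatrix}(\varphi_i(w))_{i=1}^n\\ Bw-h\\ z_-\end{pmatrix},\qquad \Psi(w)=\tfrac12\|\Phi(w)\|^2. \tag{2}$$

Yu and Li [20] minimize $\Psi$ by a trust region method whose radius is proportional to $\|\Phi\|$. Their main result [20, Theorem 3.1] says that every accumulation point is stationary. If (1) is feasible and $MN^T$ is copositive on $\mathcal K$, such a point is a solution, by the work of Solodov [15]. They also obtain superlinear convergence to a BD-regular solution, and they ask for a local result without strict complementarity. Their theorems do not ensure that an accumulation point exists.

Stronger conclusions are known in special cases.

- For the LCP, the usual theory of Fischer–Burmeister methods gives bounded iterates and solution limit points when $M$ is both a $P_0$- and an $R_0$-matrix; see [6].
- Sun's regularization Newton method [17] has bounded iterates for $P_0$ problems with a nonempty bounded solution set.
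- For monotone problems, Solodov and Svaiter [16] obtain convergence of the whole sequence. Dan, Yamashita and Fukushima [5] obtain a superlinear rate without uniqueness or nondegeneracy.
- The proximal method of [12] detects infeasibility of convex quadratic programs.
- The LP-Newton method [7] treats degenerate nonisolated solutions locally.

For the XLCP itself, a smoothing Gauss–Newton method is studied in [11]. Another approach is to minimize $\langle x,y\rangle$ over the feasible polyhedron [14], for example by the methods of [13]. It needs linear or quadratic programming subproblems, and it relies on row sufficiency [10] to exclude false stationary points. Among pivoting methods, Lemke's algorithm handles the classical LCP for all matrices in $P_0\cap Q_0$ [2].

Our aim is a complete convergence theory for a trust region method on the unchanged function $\Psi$. We use the following condition, which does not involve $h$.

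**(S)** There are no $v\in\mathcal K$ and nonempty $\alpha\subseteq\{1,\dots,n\}$ for which $a=M^Tv$ and $b=-N^Tv$ satisfy
$$a_i>0,\ b_i>0\quad(i\in\alpha),\qquad a_i\le0,\ b_i\le0\quad(i\notin\alpha).$$

The new device is to forbid any increase of $x_i$ or $y_i$ when $\varphi_i$ is large compared with a projected gradient. We prove the following.

1. For arbitrary data, the algorithm converges to a solution, or certifies in the limit that (1) is infeasible or that (S) fails. Under (S), it therefore solves every feasible problem from every starting point (Theorem 3.1).
2. For this algorithm, (S) is necessary if all feasible $h$ and all positive scalings of the pairs $(x_i,y_i)$ are admitted (Theorem 3.2).
3. For the LCP, (S) holds exactly when $M$ is a $P_0$-matrix and feasibility implies solvability for every $M+E$ with $E\ge0$ diagonal (Theorem 3.3).
4. For arbitrary data, a sufficiently small residual implies linear convergence, and a projection test then returns an exact solution (Theorem 4.1).

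Condition (S) covers copositive and row sufficient XLCPs. For the LCP it covers $P_0\cap R_0$ and all M-matrices, singular or not, and it lies within the class of [2]. It also covers problems whose bilinear program has false local minimizers. We know of no published Newton-type or merit function method with whole-sequence convergence in this generality.

Section 2 collects the basic facts. Section 3 contains the algorithm and the global results, and Section 4 the local ones. Two examples follow in Section 5, and Section 6 concludes.

## 2. Some preliminaries

Norms are Euclidean unless indicated. We use the inequalities

$$\varphi(a,b)\le\min(a,b),\qquad (2-\sqrt2)\,|\min(a,b)|\le|\varphi(a,b)|. \tag{3}$$

The first is immediate and the second is due to Tseng [18]. In particular, every component of $w$ satisfies $w_j\ge-\|\Phi(w)\|$.

Put $r=\sqrt{a^2+b^2}$. A generalized gradient of $\varphi$ at $(a,b)$ has the form $\zeta=(1,1)-e$ with $\|e\|\le1$, where $e=(a,b)/r$ if $r>0$. Its components lie in $[0,2]$, and both are positive if $a,b>0$. Thus $\varphi$ is nondecreasing in each argument and is Lipschitz with constant $3$. Moreover,

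$$\langle\zeta,(a,b)\rangle=\varphi(a,b),\qquad \langle\zeta,(a',b')\rangle\ge\varphi(a',b')\quad\text{for all }(a',b'), \tag{4}$$

$$0\le\partial_a\varphi(a,b)=\frac{b^2}{r(r+a)}\le\frac{b^2}{2a^2}\qquad(a>0). \tag{5}$$

Let $\partial_C\Phi(w)$ be the set of matrices whose rows are generalized gradients of the components of $\Phi$. Let $U(w)$ be the gradient of $\frac12\sum_i\varphi_i(w)^2+\frac12\|z_-\|^2$. Its components in the positions of $(x_i,y_i)$ are $\varphi_i(w)\zeta$, with $\zeta$ as above, and its $z$-part is $-z_-$.

**Lemma 2.1.** *For every $H\in\partial_C\Phi(w)$,*

$$\nabla\Psi(w)=H^T\Phi(w)=U(w)-B^T(h-Bw),\qquad \langle U(w),w\rangle+\|Bw-h\|^2=\|\Phi(w)\|^2. \tag{6}$$

*There is $L>0$, independent of $w$ and $h$, such that $\|H\|^2\le L$ and $\nabla\Psi$ is Lipschitz with constant $L$.*

*Proof.* The identities follow by differentiation and (4). The matrices $H$ are uniformly bounded. The function $\varphi^2$ is positively homogeneous of degree two and smooth away from the origin, so its gradient is globally Lipschitz. The other terms of $\Psi$ also have Lipschitz gradients. □

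For $\alpha\subseteq\{1,\dots,n\}$, let $[\alpha]$ be the set of positions in $w$ of the variables $x_i,y_i$ with $i\in\alpha$. We call $\nu\in\mathbb R^\ell$ an *obstruction with index set* $\alpha\ne\emptyset$ if

$$(B^T\nu)_j>0\quad(j\in[\alpha]),\qquad (B^T\nu)_j\le0\quad(j\notin[\alpha]). \tag{7}$$

The inequalities in the $z$-positions say that $\nu\ge0$. Taking $v=A^T\nu$ shows that (S) holds exactly when there is no obstruction.

**Lemma 2.2.** *Each of the following implies* (S):

(i) *$MN^T$ is copositive on $\mathcal K$;*

(ii) *the data are row sufficient: if $v\in\mathcal K$ and $(M^Tv)_i(N^Tv)_i\le0$ for all $i$, then all these products vanish;*

(iii) *the problem is an LCP with a possibly singular M-matrix $M$.*

*Proof.* Suppose that $v,\alpha,a,b$ violate (S). Then $(M^Tv)_i(N^Tv)_i=-a_ib_i\le0$, strictly for $i\in\alpha$. This contradicts both (i) and (ii).

In case (iii), the Perron–Frobenius theorem gives a nonzero $u\ge0$ supported in $\alpha$ with $(Mu)_i\ge0$ for $i\in\alpha$. The off-diagonal entries of $M$ are nonpositive, so $(Mu)_i\le0$ for $i\notin\alpha$. Hence $\langle a,u\rangle+\langle b,Mu\rangle>0$. But this expression is zero, since $a=M^Tv$ and $b=-v$. □

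## 3. Algorithm model and its global convergence

Write $g^k=\nabla\Psi(w^k)$ and
$$C(\alpha)=\{d: d_j\le0\text{ for }j\in[\alpha]\}.$$
Let $p^k(\alpha)$ be the projection of $-g^k$ onto $C(\alpha)$. It is obtained by setting to zero the positive components of $-g^k$ in $[\alpha]$. For $H_k\in\partial_C\Phi(w^k)$ define
$$\operatorname{Pred}_k(d)=\Psi(w^k)-\tfrac12\|\Phi(w^k)+H_kd\|^2,\qquad \operatorname{Ared}_k(d)=\Psi(w^k)-\Psi(w^k+d).$$

**Algorithm 3.1.**

*Step 0.* Choose $w^0$, $\eta,c\in(0,1)$, $\sigma\in(0,1]$ and $\tau\ge1$. Set $k=0$.

*Step 1.* Start with $\alpha=\emptyset$. While some $i\notin\alpha$ satisfies $\varphi_i(w^k)>\|p^k(\alpha)\|^{1/2}$, add to $\alpha$ such an index with the largest value $\varphi_i(w^k)$. Call the final set $\alpha_k$, and put $p^k=p^k(\alpha_k)$. If $p^k=0$, stop.

*Step 2.* Choose $H_k\in\partial_C\Phi(w^k)$ and $\tau_k\in[1/\tau,\tau]$. Set
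$$\Delta=\tau_k\min\{\|\Phi(w^k)\|,\|p^k\|^{1/2}\}.$$

*Step 3.* Find $d\in C(\alpha_k)$ with $\|d\|\le\Delta$ and
$$\operatorname{Pred}_k(d)\ge\sigma\max\{\operatorname{Pred}_k(tp^k):0\le t\le\Delta/\|p^k\|\}. \tag{8}$$

*Step 4.* If $\operatorname{Ared}_k(d)\ge\eta\operatorname{Pred}_k(d)$, set $w^{k+1}=w^k+d$, increase $k$ by one and go to Step 1. Otherwise replace $\Delta$ by $c\Delta$ and go to Step 3.

Condition (8) is the usual Cauchy decrease condition [3]. To satisfy it, one may compute the ordinary Gauss–Newton trust region step, project it onto $C(\alpha_k)$, and take the better of this vector and the best step along $p^k$. No linear or inequality-constrained quadratic program over the feasible set is needed.

For $\tau_k$ one may use the factor $\|H_k^{-1}\|$ of [20], truncated to $[1/\tau,\tau]$. The idea of tying the radius to a gradient comes from adaptive methods such as [21].

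If the algorithm stops, we continue $w^k,\alpha_k,p^k$ as constant sequences. The statements below then cover this case too.

**Lemma 3.1.** *Every iteration needs finitely many radius reductions. There is $\gamma>0$, depending only on $L$ and the parameters, such that*
$$\Psi(w^k)-\Psi(w^{k+1})\ge\gamma\min\{\|p^k\|^2,\|p^k\|^{3/2}\}. \tag{9}$$
*In particular, $p^k\to0$.*

*Proof.* Assume $p^k\ne0$. We have $\langle g^k,p^k\rangle=-\|p^k\|^2$. Taking $t=\min\{\Delta/\|p^k\|,1/L\}$ in (8) gives
$$\operatorname{Pred}_k(d)\ge\tfrac\sigma2\|p^k\|\min\{\Delta,\|p^k\|/L\}.$$
By Lemma 2.1,
$$\operatorname{Ared}_k(d)\ge-\langle g^k,d\rangle-\tfrac L2\Delta^2\ge\operatorname{Pred}_k(d)-\tfrac L2\Delta^2.$$
The step is therefore accepted whenever $\Delta\le\sigma(1-\eta)\|p^k\|/L$. Since $\|p^k\|\le\|g^k\|\le\sqrt L\|\Phi(w^k)\|$, the accepted radius is at least
$$\min\Big\{\frac{c\sigma(1-\eta)\|p^k\|}{L},\ \frac{\|p^k\|}{\tau\sqrt L},\ \frac{\|p^k\|^{1/2}}{\tau}\Big\}.$$
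This proves (9). Summing (9) and using $\Psi\ge0$ gives $p^k\to0$. □

The main theorem makes no assumption on the data.

**Theorem 3.1.** *Let $\{w^k\}$ be generated by Algorithm 3.1. Put $\lambda^k=h-Bw^k$ and $\Psi^\star=\lim\Psi(w^k)$. For each $i$, the sequence $\max\{\varphi_i(w^k),0\}$ converges. Let $\alpha^\star$ be the set of indices with a positive limit. Exactly one of the following cases occurs.*

(a) *$\Psi^\star=0$. Then the whole sequence $\{w^k\}$ converges to a solution.*

(b) *$\Psi^\star>0$ and $\alpha^\star=\emptyset$. Then $g^k\to0$, $\Psi^\star=\inf\Psi$, and $\lambda^k$ converges to a vector $\nu$ with $B^T\nu\le0$ and $\langle\nu,h\rangle>0$. Thus* (1) *is infeasible.*

(c) *$\alpha^\star\ne\emptyset$. Then every accumulation point of the bounded sequence $\{\lambda^k\}$ is an obstruction with index set $\alpha^\star$. Thus* (S) *fails.*

*In particular, if* (S) *holds and* (1) *is feasible, then $\{w^k\}$ converges to a solution for every $w^0$.*

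*Proof.* **The positive residuals converge.** If $i\in\alpha_k$, neither $x_i$ nor $y_i$ increases in iteration $k$, so $\varphi_i(w^{k+1})\le\varphi_i(w^k)$. If $i\notin\alpha_k$, Steps 1 and 2 give
$$\varphi_i(w^{k+1})\le\varphi_i(w^k)+3\|w^{k+1}-w^k\|\le(1+3\tau)\|p^k\|^{1/2}.$$
Set $\theta_k=(1+3\tau)\sup_{j\ge k}\|p^j\|^{1/2}$. By Lemma 3.1, $\theta_k$ decreases to zero. The two estimates show that $\max\{\varphi_i(w^k),\theta_k\}$ is nonincreasing in $k$. Hence $\max\{\varphi_i(w^k),0\}$ converges.

Let $i\in\alpha^\star$. For all large $k$ we have $\varphi_i(w^k)>\|p^k\|^{1/2}$, and so $i\in\alpha_k$. Thus $x_i^k$ and $y_i^k$ are eventually nonincreasing. By (3), their limits are positive. Consequently,
$$\lim U_j(w^k)>0\quad(j\in[\alpha^\star]),\qquad \limsup U_j(w^k)\le0\quad(j\notin[\alpha^\star]). \tag{10}$$
The second assertion uses $\limsup\varphi_i(w^k)\le0$ for $i\notin\alpha^\star$ and $-z_-\le0$.

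**The projected gradient for $\alpha^\star$ tends to zero.** For large $k$, the indices of $\alpha^\star$ belong to $\alpha_k$ and have larger values $\varphi_i(w^k)$ than all other indices. They are therefore the first ones added in Step 1. If the loop ends there, then $p^k(\alpha^\star)=p^k$. Otherwise the next index $i\notin\alpha^\star$ satisfies
$$\|p^k(\alpha^\star)\|^{1/2}<\varphi_i(w^k),$$
and the positive parts of all such $\varphi_i(w^k)$ tend to zero. Hence $p^k(\alpha^\star)\to0$.

Write $-g^k=p^k(\alpha^\star)+\xi^k$, where $\xi^k\ge0$ is supported in $[\alpha^\star]$. By (6),
$$B^T\lambda^k=U(w^k)+\xi^k+p^k(\alpha^\star). \tag{11}$$
The sequence $\lambda^k$ is bounded because $\|\lambda^k\|\le\|\Phi(w^0)\|$. By (10) and (11), each of its accumulation points satisfies (7) with $\alpha=\alpha^\star$. This proves (c).

**The case $\alpha^\star=\emptyset$.** Now $g^k=-p^k(\emptyset)\to0$. The components of $w^k$ are bounded below. Pass to a subsequence on which $\Phi(w^k)\to R$, $\lambda^k\to\nu$, and each component of $w^k$ either converges or tends to $+\infty$. Let $J$ be the set of convergent components. By (10) and (11),
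$$U(w^k)\to\omega:=B^T\nu\le0.$$

For $j\notin J$ we have $U_j(w^k)\to0$ and $U_j(w^k)w_j^k\to0$. This is clear for a $z$-component. For a member of a pair, the other member is bounded by (3), and (5) applies.

The range of the linear map $w\mapsto(w_J,Bw)$ is closed. Hence there is $\bar w$ with $\bar w_J=\lim w^k_J$ and $h-B\bar w=\nu$. Using (6), we obtain
$$\langle\nu,h\rangle=\|\nu\|^2+\langle\omega,\bar w\rangle=\lim\big(\|\lambda^k\|^2+\langle U(w^k),w^k\rangle\big)=\|R\|^2=2\Psi^\star. \tag{12}$$
If $w\ge0$ and $Bw=h$, then $\langle\nu,h\rangle=\langle\omega,w\rangle\le0$. So (1) is infeasible when $\Psi^\star>0$.

The vector $R$ has the form $(R',-\nu,\nu)$ with $R'\le0$. For an arbitrary $w$, the inequality in (4) gives
$$\langle\omega,w\rangle\le\sum_iR'_i\varphi_i(w)+\langle\nu,z_-\rangle.$$
Together with (12), this yields
$$\|R\|^2=\langle\nu,h-Bw\rangle+\langle\omega,w\rangle\le\langle R,\Phi(w)\rangle.$$
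Therefore $\|\Phi(w)-R\|^2\le\|\Phi(w)\|^2-\|R\|^2$ for every $w$. It follows that $\Psi^\star=\inf\Psi$. Applying the same inequality to the whole sequence gives $\Phi(w^k)\to R$, and so $\lambda^k\to\nu$. This proves (b).

Finally, (a) follows from Theorem 4.1 below, whose proof does not use the present theorem. □

**Remark 3.1.** In case (c), accumulation points of $\{w^k\}$ need not be stationary for $\Psi$. The conclusion of [20, Theorem 3.1] for arbitrary data can be retained as follows.

At iterations $k=2^j$, and before stopping, test the sets built in Step 1 for an obstruction. This is one linear feasibility problem per set. If an obstruction is found, use $\alpha_k=\emptyset$ from then on.

Under (S) the iterates do not change. In case (c) the switch occurs, since $\alpha^\star$ is among the tested sets for large $k$. Lemma 3.1 remains valid after the switch, so this variant has $g^k\to0$ for all data.

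The next result shows that (S) cannot be weakened for Algorithm 3.1.

**Theorem 3.2.** *Fix $M,N,A$ and the parameters $\eta,c,\sigma,\tau$. Condition* (S) *holds if and only if the following is true: for every positive diagonal matrix $D$ and every $h$ for which the XLCP with data $(MD,ND,A,h)$ is feasible, every sequence generated by Algorithm 3.1 converges to a solution.*

*Proof.* Positive scaling does not change the signs in (S), so sufficiency follows from Theorem 3.1.

Conversely, let $\nu$ be an obstruction with index set $\alpha$, and put $\omega=B^T\nu$. Set
$$T=\frac{2\sqrt n\,(\|\nu\|+\|\omega\|_1)}{\min_{j\in[\alpha]}\omega_j}.$$
Take $D_{ii}=T$ for $i\in\alpha$ and $D_{ii}=1$ otherwise. Let $B_D,\Phi,L$ refer to the scaled problem. Choose $s>16\sqrt{Ln}$, and let $w^0$ equal $s$ on $[\alpha]$ and zero elsewhere. The problem with $h=B_Dw^0$ is feasible. For every $w$,
$$T\sum_{j\in[\alpha]}\omega_j(s-w_j)=\langle\nu,h-B_Dw\rangle+\sum_{j\notin[\alpha]}\omega_jw_j\le(\|\nu\|+\|\omega\|_1)\|\Phi(w)\|.$$

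Suppose that $w_j^k\le s$ on $[\alpha]$. Since $\|\Phi(w^k)\|\le\|\Phi(w^0)\|\le\sqrt n\,s$, the last inequality gives $w_j^k\ge s/2$ on $[\alpha]$. For $i\in\alpha$ we then have
$$\varphi_i(w^k)\ge s/4>(\sqrt{Ln}\,s)^{1/2}\ge\|g^k\|^{1/2}\ge\|p^k\|^{1/2}.$$
Thus $\alpha\subseteq\alpha_k$, and $w_j^{k+1}\le s$ on $[\alpha]$. By induction, $\varphi_i(w^k)\ge s/4$ for all $k$ and all $i\in\alpha$. □

For the classical LCP, (S) has a description that involves no algorithm. We use the following facts from [4].

- $M\in P_0$ means that all principal minors of $M$ are nonnegative. Equivalently, every $\delta\ne0$ has an index with $\delta_i\neq0$ and $\delta_i(M\delta)_i\ge0$.
- If $M\in P_0$ and $\varepsilon>0$, then LCP$(q,M+\varepsilon I)$ is solvable for every $q$.
- $M\in Q_0$ means that every feasible LCP$(q,M)$ is solvable.
- $M\in R_0$ if and only if the solution set is bounded for every $q$.

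We call $q$ *strictly feasible* if $Mx+q>0$ for some $x>0$.

**Theorem 3.3.** *For the LCP with matrix $M$, the following are equivalent:*

(i) (S) *holds;*

(ii) *$M\in P_0$, and $M+E\in Q_0$ for every diagonal $E\ge0$;*

(iii) *$M\in P_0$, and the solution set of* LCP$(q,M)$ *is bounded for every strictly feasible $q$.*

*In particular,* (S) *holds for $M\in P_0\cap R_0$.*

*Proof.* (i)⇒(ii). Suppose that $M$ has a negative principal minor. Then $\det(M+E)<0$ for a positive diagonal $E$ that is small on the corresponding indices and large elsewhere. The determinant is positive when $E$ is a large multiple of $I$. Hence $(M+E)^Tv=0$ for some positive diagonal $E$ and some $v\ne0$. Then $a=-Ev$ and $b=-v$, so one of $\pm v$ violates (S). Thus $M\in P_0$.

Next, suppose that $a'=(M+E)^Tv$ and $b=-v$ have the sign pattern excluded by (S). Then so do $M^Tv=a'+Eb$ and $b$. Hence $M+E$ inherits (S) from $M$, and Theorem 3.1 gives $M+E\in Q_0$.

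(ii)⇒(iii). We adapt a comparison argument of Aganagić and Cottle [1]. Suppose that $q$ is strictly feasible and that the solution set is unbounded. Being a finite union of polyhedra, it contains a ray $x^t=\bar x+td$ with $0\ne d\ge0$. Put $y^t=Mx^t+q$.

Let $\beta$ be the support of $d$ and $e_\beta$ its indicator vector. Set $E_{ii}=0$ on $\beta$ and $E_{ii}=\varepsilon$ elsewhere. For small $\varepsilon>0$, the problem LCP$(q-E\bar x-\varepsilon e_\beta,M+E)$ is feasible. It therefore has a solution pair $(x',y')$. With $\delta=x'-x^t$,
$$y'-y^t=(M+E)\delta-\varepsilon e_\beta.$$
For $i\in\beta$ and large $t$, we have $\delta_i<0$ and $(M\delta)_i=y'_i+\varepsilon>0$. For $i\notin\beta$, complementarity gives $\delta_i(y'_i-y^t_i)\le0$, so $\delta_i(M\delta)_i\le-\varepsilon\delta_i^2$. This contradicts $M\in P_0$.

(iii)⇒(i). First, there is a constant $K$ such that
$$s<0,\quad t<0,\quad\min(x-s,Mx-t)=0\quad\Longrightarrow\quad\|x\|\le K\|(s,t)\|. \tag{13}$$
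Indeed, $x-s$ solves LCP$(Ms-t,M)$, and the point $-s$ shows that this problem is strictly feasible. Its solution set is thus a finite union of polytopes. Their vertices are basic solutions, each obtained from $Ms-t$ by one of finitely many linear maps. This gives (13).

Suppose that $a,b,\alpha$ violate (S), and recall that $\langle a,x\rangle+\langle b,Mx\rangle=0$ for all $x$. Let $u_i=-T$ on $\alpha$ and $u_i=-1$ elsewhere, with $T\ge1$ so large that $\langle a+b,u\rangle\le-1$. Let $S$ be the diagonal matrix with entries $-1$ on $\alpha$ and $1$ elsewhere.

Since $SMS\in P_0$, for each $\varepsilon>0$ there are $\xi,\zeta$ with
$$\zeta=(M+\varepsilon I)\xi+Mu-u,\qquad S\xi\ge0,\quad S\zeta\ge0,\quad\xi_i\zeta_i=0\ \text{ for all } i.$$
Put $x=u+\xi$, so that $Mx=u+\zeta-\varepsilon\xi$. All the terms $a_i\xi_i$ and $b_i\zeta_i$ are nonpositive. The identity $\langle a,x\rangle+\langle b,Mx\rangle=0$ therefore gives
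$$1+\sum_{i\in\alpha}\big(a_i|\xi_i|+b_i|\zeta_i|\big)\le\varepsilon\|b\|\|\xi\|. \tag{14}$$
In particular, $\|\xi\|\to\infty$ as $\varepsilon\to0$. Define
$$(s_i,t_i)=\begin{cases}(x_i,\ \min\{(Mx)_i,-1\}),&i\in\alpha,\\(-1,\ -1-\varepsilon\xi_i),&i\notin\alpha.\end{cases}$$
The hypotheses of (13) hold, and (14) shows that $\|(s,t)\|=O(\varepsilon\|\xi\|)$. Hence $\|u+\xi\|=O(\varepsilon\|\xi\|)$, which contradicts $\|\xi\|\to\infty$. □

## 4. Local convergence rate

Condition (S) is not used in this section. We first describe an optional stopping test.

**Projection test at $w$.** For each value $t$ among the components of $w$, consider the affine set
$$\{w': Bw'=h,\ w'_j=0\text{ for all } j \text{ with } w_j\le t\}.$$
If it is nonempty, project $w$ onto it. The test succeeds if one of these projections is a zero of $\Phi$.

The test needs at most $2n+\ell$ linear least squares problems. Finishing an iteration by identifying the zero variables is an established technique; see Ye [19], Fischer and Kanzow [9], and Facchinei, Fischer and Kanzow [8].

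**Lemma 4.1.** *There are $\varepsilon,\kappa>0$, depending only on the data, such that whenever $\|\Phi(w)\|\le\varepsilon$, the projection test succeeds at $w$ and*
$$\|\nabla\Psi(w)\|\ge\kappa\|\Phi(w)\|. \tag{15}$$

*Proof.* Both claims are trivial if $\Phi(w)=0$. If the lemma is false, there is a sequence $\{w^k\}$ with $0<\rho_k=\|\Phi(w^k)\|\to0$ such that, for each $k$, either the test fails or $\|\nabla\Psi(w^k)\|<\rho_k/k$.

Since $w^k_j/\rho_k\ge-1$, we may pass to a subsequence on which $w_j^k/\rho_k$ is bounded for $j$ in a set $J$ and tends to $+\infty$ for $j\notin J$. By (3), $J$ contains at least one member of each pair.

The linear system $Bw=h$, $w_J=0$ has residual $O(\rho_k)$ at $w^k$. It is therefore consistent, and the projection $\bar w^k$ of $w^k$ onto its solution set satisfies $\|\bar w^k-w^k\|=O(\rho_k)$. For large $k$, the components of $\bar w^k$ outside $J$ are positive, so $\Phi(\bar w^k)=0$. Also, $J=\{j:w^k_j\le t\}$ for $t=\max_{j\in J}w_j^k$. Hence the test succeeds for large $k$.

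By (6),
$$\langle\nabla\Psi(w^k),w^k-\bar w^k\rangle=\rho_k^2-\sum_{j\notin J}U_j(w^k)\bar w_j^k.$$
For large $k$, the terms belonging to $z$ vanish. If $j\notin J$ belongs to a pair, the other member of that pair is $O(\rho_k)$. Then (5) gives
$$U_j(w^k)\bar w_j^k=O(\rho_k^3/w_j^k)=o(\rho_k^2).$$
The inner product thus equals $(1+o(1))\rho_k^2$. Since $\|w^k-\bar w^k\|=O(\rho_k)$, the ratio $\|\nabla\Psi(w^k)\|/\rho_k$ is bounded away from zero. This contradicts the choice of the sequence. □

**Theorem 4.1.** *There are $\varepsilon_0>0$ and $\theta\in(0,1)$, depending only on the data and the parameters, with the following property. If an iterate of Algorithm 3.1 satisfies $\|\Phi(w^{k_0})\|\le\varepsilon_0$, then for all $k\ge k_0$,*
$$\alpha_k=\emptyset,\qquad\Psi(w^{k+1})\le\theta\,\Psi(w^k),$$
*and $\{w^k\}$ converges R-linearly to a solution. Moreover, the projection test succeeds at $w^{k_0}$.*

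*Proof.* Take $\varepsilon_0=\min\{\varepsilon,\kappa,L^{-1/2}\}$. For $k\ge k_0$, (15) gives
$$\varphi_i(w^k)\le\|\Phi(w^k)\|\le(\kappa\|\Phi(w^k)\|)^{1/2}\le\|g^k\|^{1/2}.$$
Hence $\alpha_k=\emptyset$ and $p^k=-g^k$. Since $\|g^k\|\le1$, (9) and (15) yield
$$\Psi(w^{k+1})\le(1-2\gamma\kappa^2)\Psi(w^k).$$
We may take $\theta=\max\{1/2,\,1-2\gamma\kappa^2\}$. The bound $\|w^{k+1}-w^k\|\le\tau\|\Phi(w^k)\|$ now shows that $w^k$ converges R-linearly, and its limit is a zero of $\Phi$. The last assertion is part of Lemma 4.1. □

**Corollary 4.1.** *Suppose that the projection test is applied at every iterate. Then, in exact arithmetic, a solution is found after finitely many iterations in each of the following cases:*

(i) (S) *holds and* (1) *is feasible;*

(ii) *the sequence generated without the test has an accumulation point that is a solution.*

*Proof.* In both cases $\Psi(w^k)\to0$, so Theorem 4.1 applies. □

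Case (ii) is the hypothesis of [20, Theorem 4.1] with BD-regularity removed. No strict complementarity is needed.

## 5. Two examples

**Example 5.1 (the algorithm of [20] can diverge).** Take $A=I$, $h=(7,0)$ and
$$M=\begin{pmatrix}0&0\\-3&3\end{pmatrix},\qquad N=\begin{pmatrix}-1&2\\0&0\end{pmatrix}.$$
The matrix $MN^T$ is nonnegative, hence copositive on $\mathcal K=\mathbb R^2_+$. The pair $x=0$, $y=(7,0)$ is a solution. By Theorem 3.1, our algorithm converges to a solution from every starting point.

The algorithm of [20] minimizes $\|\Phi+Hd\|$ exactly over a ball and accepts only steps that decrease $\Psi$. When $H$ is singular, its radius is at most $\|(H+\mu_kI)^{-1}\|\|\Phi\|$, where $\mu_k$ is a bounded parameter. We take $\mu_k=10$ and show that this algorithm diverges from an open set of starting points.

Define the linear forms $\Sigma(w)=x_1+x_2$ and $\Gamma(w)=(x_2-x_1+6z_2)/19$, and the closed set
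$$\Omega_T=\{w:\|\Phi(w)\|^2\le7+T^{-1/2},\ T\le\Gamma(w)\le\Sigma(w)/3\}.$$
At $x=(3T,5T)$, $y=(1,-2)$, $z=(-1,6T)$ we have $\|\Phi\|^2=7+O(1/T)$. This point is therefore interior to $\Omega_T$ for large $T$. All estimates below are uniform on $\Omega_T$ as $T\to\infty$.

The residual $3(x_2-x_1)-z_2$ is bounded, so $x_2-x_1=\Gamma+O(1)$ and $z_2=3\Gamma+O(1)>0$. Hence
$$x_1\ge\Gamma-O(1),\qquad x_1\le x_2\le(2+o(1))x_1.$$
By (3), $y$ is bounded, and thus $\varphi_i=y_i+o(1)$. For $R=(1,-2,-1,0,1,0)$ we have $\|R\|^2=7$ and
$$\langle R,\Phi\rangle=\varphi_1-2\varphi_2-(y_1-2y_2-z_1-7)+(z_1)_-\ge7-o(1).$$
Therefore $\Phi=R+o(1)$. In particular, $\Phi$ is smooth near $\Omega_T$, and (6) gives $\nabla\Psi=o(1)$. The last row of the Jacobian $H$ is zero and $\|H\|\le7$, so the radius is at most one.

Let $d$ be a trial step and put $\pi=\Phi+Hd$. Optimality gives $H^T\pi+\mu d=0$ for some $\mu\ge0$. Also, $\|Hd\|^2\le-2\langle\nabla\Psi,d\rangle=o(1)$, so $\pi=R+o(1)$. By (5),
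$$s_1:=\pi_1\partial_a\varphi(x_1,y_1)=\frac{1+o(1)}{2x_1^2},\qquad s_2:=-\pi_2\partial_a\varphi(x_2,y_2)=\frac{8+o(1)}{2x_2^2}.$$
Thus $0<s_1\le\frac23s_2$ for large $T$. The optimality equations for $x_1,x_2,z_2$ read
$$\mu d_{x_1}=3\pi_4-s_1,\qquad\mu d_{x_2}=s_2-3\pi_4,\qquad\mu d_{z_2}=\pi_4.$$
They imply
$$19\mu\,\Gamma(d)=s_1+s_2>0,\qquad19\mu\big(\Sigma(d)-3\Gamma(d)\big)=16s_2-22s_1>0.$$
Hence $\mu>0$, and accepted steps never leave $\Omega_T$.

The same computation with $\pi=\Phi$ gives $\partial_{x_1}\Psi+\partial_{x_2}\Psi<0$, so $\Omega_T$ contains no stationary point. By [20, Theorem 3.1], every accumulation point of the iterates is stationary. Consequently $\|w^k\|\to\infty$ for every start in $\Omega_T$, while $\|\Phi(w^k)\|^2\ge7-o(1)$.

**Example 5.2 ((S) is weaker than row sufficiency).** Consider the LCP with
$$M=\begin{pmatrix}0&-1\\0&0\end{pmatrix},\qquad q=(1,1).$$
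Since $M$ is a singular M-matrix, (S) holds by Lemma 2.2. Algorithm 3.1 therefore converges from every start to the unique solution $x=0$, $y=(1,1)$.

The vector $v=(1,1)$ shows that $M$ is not row sufficient. The first column of $M$ is zero, so $M\notin R_0$. The bilinear program is
$$\min\ 1+(x_1-1)(1-x_2)\quad\text{subject to}\quad x_1\ge0,\quad0\le x_2\le1.$$
It has the local minimizer $(2,1)$ with value $1$. Local methods for that program can thus end at a point that does not solve the LCP.

## 6. Conclusion

Adaptive sign constraints and a truncated radius turn the subsequential stationarity theorem of [20] into convergence of the whole sequence to a solution, for every feasible XLCP satisfying (S). This condition is exact for the algorithm in the sense of Theorem 3.2. The local rate is linear without regularity assumptions, and the projection test makes the method finite. We have not proved a global iteration bound or carried out numerical tests. Theorem 3.3 also leaves open whether every matrix in $P_0\cap Q_0$ satisfies (S).
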